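# Consistency of interval-censored rank regression via commuting visit processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gehan rank estimator for the semiparametric accelerated failure time model has recently been extended to partly interval-censored (PIC) data, and penalized procedures have been built on this extension. It compares every pair of subjects whose residual intervals do not overlap. In this paper, we ask which examination schedules make these comparisons valid. We show that the estimating function is unbiased for all error distributions exactly when certain Markov kernels, which describe the next visit, commute. We then prove, without smoothness assumptions, that commuting visit processes have proportional intensities.

It follows that, if the covariates have an effect and the visits are independent of them, continuously distributed and finite in expected number, the estimator is inconsistent for almost every normal error law. This contradicts a published consistency theorem, and it extends to the induced-smoothing and broken adaptive ridge versions. We also classify the valid schedules. Under a mild condition at baseline, they are exactly those that are stationary in a power of time. In particular, a periodic schedule is valid if and only if its first visit is uniformly randomized. Finally, we give two corrected estimators and prove their asymptotic normality. One of them needs no exact observations.

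## 1 Introduction

Rank regression is a standard way to fit the accelerated failure time (AFT) model without specifying the error distribution. Under right-censoring, the Gehan estimating function is unbiased and is the gradient of a convex loss (Fygenson and Ritov, 1994). It can be solved by linear programming (Jin et al., 2003) or by induced smoothing (Brown and Wang, 2007).

Recently, Choi et al. (2025) extended this approach to PIC data, where some event times are exact and the others are known only to lie between two visits. Their Theorem 1 asserts consistency and asymptotic normality for a general class of noninformative visit processes. Seon et al. (2026) smoothed the same estimating function, added the broken adaptive ridge (BAR) penalty, and analyzed a cancer trial with assessments every eight weeks. Both papers rest on the fact that two disjoint residual intervals reveal the order of the errors. Unbiasedness requires more: the two possible orders must be revealed equally often.

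The comparison rule goes back to Gehan (1965) and Mantel (1967), whose permutation tests assume a common censoring pattern. Treatment-dependent visits are known to cause difficulties for such tests (Zhu et al., 2008; Fay and Shih, 2012). Regression meets this difficulty even when everyone follows the same protocol, because passing to residuals rescales each subject's schedule by a different factor. Other estimators for the interval-censored AFT model estimate the error distribution or a related nuisance function (Li and Zhang, 1998; Gao et al., 2017; Groeneboom and Hendrickx, 2018). To our knowledge, the schedules under which the Gehan estimator works have not been determined.

In this paper, we determine them. We write the bias as a commutator of two next-visit kernels, and show that this commutator can vanish only if two visit intensities are proportional. This rules out every continuous design with a finite expected number of covariate-independent visits, whatever the covariate distribution. It also leads to a classification of the valid designs and to two corrections.

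Several ingredients have precedents. Proportionality of the diagonals of smooth commuting triangular kernels belongs to the theory of permutable functions (Volterra and Pérès, 1924). Our version needs no densities. Its proof uses the shuffle identity for iterated integrals (Ree, 1958), in the spirit of signature inversion for monotone paths (Chang et al., 2017). Randomizing a grid to remove bias is the idea of dithering (Schuchman, 1964), and trimming each pair to a common range follows Honoré and Powell (1994).

Section 2 gives the model, the theorems and the corrections. Section 3 computes the bias in examples, Section 4 discusses the published designs, and Section 5 concludes. The proofs follow in the Supplementary materials.

## 2 Statistical Model

### 2.1 Gehan regression for partly interval-censored data

Consider $n$ independent and identically distributed subjects with

$$\log T_i=x_i^T\beta_0+\varepsilon_i,\qquad x_i\in\mathbb R^p. \tag{1}$$

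If $\Delta_i=1$, the event time is exact and we set $U_i=V_i=T_i$. If $\Delta_i=0$, the subject has a random locally finite set $G_i\subset(0,\infty)$ of potential visit times. Then $U_i$ is the last visit at or before $T_i$, and $V_i$ is the first visit at or after $T_i$. They equal $0$ and $\infty$, respectively, if there is no such visit.

Put $u_i(\beta)=\log U_i-x_i^T\beta$ and $v_i(\beta)=\log V_i-x_i^T\beta$. The estimating function of Choi et al. (2025) is

$$S_n(\beta)=\frac1{n^2}\sum_{i,j}(x_i-x_j)I\{v_i(\beta)\le u_j(\beta)\}. \tag{2}$$

It is a subgradient of the convex loss $L_n(\beta)=n^{-2}\sum_{i,j}\{u_j(\beta)-v_i(\beta)\}_+$. Let $S(\beta)$ be the mean of a summand of (2) with $i\ne j$.

Let $\tilde S_n$ denote either a subgradient of $L_n$, or the smoothed function $E_Z S_n(\beta+\Sigma^{1/2}Z)$ with $Z\sim N(0,I_p)$ and $\|\Sigma\|\to_p0$. We call $\hat\beta$ a *Gehan-type estimator* if $\hat\beta^T\tilde S_n(\hat\beta)\to_p0$. This class contains the minimizers of the original and smoothed losses, over the full model or any submodel. It also contains the fixed points of the BAR iteration with penalty weight $\lambda/n\to0$, because each nonzero coordinate of a fixed point satisfies $\hat\beta_r\tilde S_{n,r}(\hat\beta)=-\lambda/n$.

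### 2.2 Next-visit kernels

Let $R=\log G-x^T\beta_0$ be the set of residual visit times, with $R=\mathbb R$ for an exact subject. Define the next-visit map

$$N(s)=\inf\{y\in R:y\ge s\},\qquad N(\infty)=\infty.$$

The *kernel* $K(s,\cdot)$ of a random set is the law of $N(s)$. Its *intensity* is the measure $B\mapsto E\,\#(R\cap B)$. Kernels are multiplied by $KK'(s,B)=\int K(s,dy)K'(y,B)$.

These objects enter through the equivalence

$$v_i(\beta_0)\le u_j(\beta_0)\iff N_j\{N_i(\varepsilon_i)\}\le\varepsilon_j. \tag{3}$$

Both sides say that subject $j$ is seen event-free at or after the residual time at which the event of subject $i$ is detected.

Write $P_0=P(\,\cdot\mid\Delta=0)$, with expectation $E_0$. Let $K_0$ and $\Lambda_0$ be the kernel and intensity of $R$ under $P_0$. For $a\in\mathbb R^p$, choose a constant $c$ such that $z=a^Tx+c\ge1$. Let $K_a$ and $\Lambda_a$ be the kernel and intensity under the tilted law $z\,dP_0/E_0z$.

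### 2.3 Asymptotic results

We use the following conditions.

**(A1)** The covariate $x$ is bounded.

**(A2)** The error $\varepsilon$ is independent of $(x,\Delta,G)$ and has a continuous distribution function $F$. Also, $P(\Delta=0)>0$.

**(A3)** The measure $\Lambda_0$ is nonzero, finite on bounded sets, and has no atoms.

Condition (A2) says that the visits are noninformative. The absence of atoms in (A3) excludes ties. When $G$ is independent of $x$, it holds if either the visit times or $x^T\beta_0$ are continuously distributed.

We say that a statement holds for *generic* $F$ if it holds both for $N(\mu,\sigma^2)$ with Lebesgue-almost every $(\mu,\sigma)$, and on a set of continuous laws that is open and dense in total variation.

**Theorem 1.** *Under (A1) and (A2),*

$$a^TS(\beta_0)=P(\Delta=0)^2\,E_0z\iint (K_aK_0-K_0K_a)\big(s,(-\infty,t]\big)\,dF(s)\,dF(t). \tag{4}$$

*If $K_a$ and $K_0$ commute, then $a^TS(\beta_0)=0$ for every $F$. Otherwise, $a^TS(\beta_0)\ne0$ for generic $F$.*

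Theorem 1 shows that all the bias comes from pairs in which neither time is exact. The same mechanism explains why ordinary right-censoring is harmless. There $N(s)=s$ up to the censoring time and $N(s)=\infty$ afterwards, and any two such maps commute. For discrete visits, commutation is much more restrictive.

**Theorem 2.** *Let $R$ and $R'$ be random locally finite subsets of $\mathbb R$ whose intensities are nonzero, finite on bounded sets, and atomless. If their kernels commute, then their intensities are proportional.*

Theorem 2 allows any dependence among the visits of a subject. Its converse holds for Poisson processes, since both waiting times are then exponential on a common clock. Together with Theorem 1, it gives a necessary condition for distribution-free unbiasedness, even for covariate-dependent visits: the mean covariate among visits made at residual time $y$ must not depend on $y$.

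**Theorem 3.** *Assume (A1)–(A3). Suppose that, under $P_0$, the set $G$ is independent of $x$, the mean $E_0\#G$ is finite, and $x^T\beta_0$ is not constant. Then, for generic $F$, we have $\beta_0^TS(\beta_0)\ne0$, and there is an $\epsilon>0$ such that every Gehan-type estimator satisfies*

$$P(\|\hat\beta-\beta_0\|>\epsilon)\to1.$$

Theorem 3 covers current status data and any fixed number of continuously distributed examinations, with any proportion of exact times below one. The consistency asserted in Theorem 1 of Choi et al. (2025) therefore fails in general. So does the oracle property for the PIC extension in Seon et al. (2026). Their results for right-censored data are not affected by this argument.

We next classify the designs that work. A *schedule* is a law for $G$ whose mean function $M(t)=E\,\#(G\cap(0,t])$ is finite and not identically zero. We call a schedule:

- *valid* if $S(\beta_0)=0$ in every model satisfying (A1) and (A2) in which $G$ has this law and is independent of $(x,\Delta)$;
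- *$\gamma$-stationary*, for $\gamma>0$, if $P(G\cap[s,t]=\emptyset)$ depends only on $t^\gamma-s^\gamma$;
- *orderly* if $E\{\#(G\cap(0,t])-1\}_+=o\{M(t)\}$ as $t\downarrow0$.

Orderliness only excludes clusters of visits arbitrarily close to baseline. Any minimum gap between visits ensures it.

**Theorem 4.**

*(a) Assume (A1) and (A2). Suppose that, given $x$ and $\Delta=0$, the set $G$ is $\gamma$-stationary with a common $\gamma$. Its law may otherwise depend on $x$ arbitrarily. Then $S(\beta_0)=0$.*

*(b) Every valid schedule has $M(t)=ct^\gamma$ for some $c,\gamma>0$. An orderly schedule is valid if and only if it is $\gamma$-stationary for some $\gamma$.*

*(c) Let the gaps between visits be independent copies of a variable $W>0$ with finite mean, and let them be independent of the first visit. This schedule is valid if and only if the first visit has density $P(W>t)/EW$.*

By Theorem 4(c), visits at $h,2h,3h,\ldots$ are invalid. They become valid if the first visit is drawn uniformly from $(0,h)$ and the later ones follow at spacing $h$. By part (a), the spacing may even depend on the covariates. If the first visit is distributed like the other gaps, only exponential gaps are valid. By part (b), no schedule with bounded follow-up is valid, so stationarity alone does not suffice in practice.

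### 2.4 Corrected estimating functions

We replace (2) by

$$S_n^*(\beta)=\frac1{n^2}\sum_{i,j}(x_i-x_j)I(i\prec_\beta j), \tag{5}$$

where $\prec_\beta$ is defined in one of two settings.

**(I) Some exact times, arbitrary visits.** Suppose $P(\Delta=1\mid x)>0$ almost surely. Set $i\prec_\beta j$ if $v_i(\beta)\le u_j(\beta)$ and at least one of the two subjects is exact.

**(II) Stationary visits, limited follow-up.** Each subject has a follow-up limit $C_i$, known whether or not the event occurs, after which nothing is observed. Exact subjects, if there are any, are watched continuously until then. We assume that:

- $\varepsilon$ is independent of $(x,\Delta,G,C)$;
- given $(x,C)$ and $\Delta=0$, the set $G$ is nonempty and $\gamma$-stationary with a common $\gamma$;
- either $C\equiv\infty$, or the number of visits before $C$ is bounded.

Set $i\prec_\beta j$ if subject $j$ is seen event-free at some residual time in $[v_i(\beta),\ \log C_i-x_i^T\beta]$. When $C\equiv\infty$, (5) equals (2).

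**Theorem 5.** *Assume (A1), (A2), and either (I) or (II). Let $\operatorname{Var}(x)$ be positive definite, and let $F$ have a positive, absolutely continuous density $f$ with $\int|f'|<\infty$. Write $S^*$ for the mean of a summand of (5) with $i\neq j$.*

*(a) We have $S^*(\beta_0)=0$, and $(\beta-\beta_0)^TS^*(\beta)>0$ for every $\beta\ne\beta_0$. The derivative $A$ of $S^*$ at $\beta_0$ exists and is positive definite.*

*(b) Let $\mathbb B$ be compact with $\beta_0$ in its interior, and let $\hat\beta$ minimize $\|S_n^*\|$ over $\mathbb B$ up to $o_p(n^{-1/2})$. Then*

$$n^{1/2}(\hat\beta-\beta_0)\to_dN(0,A^{-1}\Gamma A^{-1}),$$

*where $\Gamma$ is the variance of $E[(x_1-x_2)\{I(1\prec_{\beta_0}2)-I(2\prec_{\beta_0}1)\}\mid\text{subject }1]$.*

*In setting (I), and in setting (II) with $C\equiv\infty$, the function $S_n^*$ is a subgradient of a convex piecewise linear loss. The minimizers of that loss have the same limit law.*

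Theorem 5 needs no shape restriction on $f$, and the estimators need no bandwidth or estimate of $F$. With finite follow-up, (5) need not be monotone, but part (a) shows that its limit has no spurious root.

**Remark 1.** Without knowledge of the visits, discarding pairs as in (I) cannot be avoided by reweighting them. Take two subjects with disjoint finite residual grids, whose cells are $B$ and $B'$. An unbiased comparison score $k$ must satisfy $\sum k(B,B')F(B)F(B')=0$ for all $F$. The two probability vectors range over an open subset of a product of simplices, so this bilinear form vanishes and $k=0$.

### 2.5 Extension to clustered data

Seon et al. (2026) give each member of a cluster of size $m$ the weight $\varphi=m^{-\alpha}$. Suppose that clusters are independent and identically distributed with bounded size. Let $O_k$ denote the variables of member $k$, and define

$$P^\varphi(B)=E\Big\{\varphi\sum_{k\le m}I(O_k\in B)\Big\}\Big/E(\varphi m).$$

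Within-cluster pairs contribute $O(1/n)$. Hence the weighted version of (2) converges to $\{E(\varphi m)\}^2S(\beta)$, with $S$ computed under $P^\varphi$. Theorems 1–4 apply whenever their conditions hold under this law. If covariates, exactness indicators and visits are independent of the cluster size and the errors, the weights change only $F$. No choice of $\alpha$ then restores commutation.

## 3 Numerical examples

The following are exact calculations, not simulations. There are two equally likely arms, $x\in\{0,1\}$, with exponential event times, true time ratio $\rho=e^{\beta_0}$, and no exact observations.

### Scenario (a): One random visit

Let the single visit time be standard exponential. Let the control event rate be $\mu$, and put $\nu=\mu/\rho$ and $r=e^\beta$. Direct integration gives

$$4S(\beta)=\frac1{1+\mu+(1+\nu)r}\left[\frac{\nu r^2}{(1+\mu)(1+\mu+r)}-\frac{\mu}{(1+\nu)\{1+(1+\nu)r\}}\right].$$

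By convexity, the estimator converges to the unique root. For $\mu=1$, true ratios of 2 and 4 are estimated as 1.67 and 2.63. As $\mu\to0$, the root tends to $r=\sqrt\rho$, so half of $\beta_0$ is lost.

### Scenario (b): Periodic visits

Let the visits be $h,2h,\ldots$. Let $q_0\le q_1$ be the probabilities of surviving one period in the control and treated arms. The variables $J_x=\lfloor T/h\rfloor$ are geometric, and

$$P(J_1-J_0\ge k)=\frac{(1-q_0)q_1^k}{1-q_0q_1},\qquad k\ge0,$$

with a symmetric formula for $J_0-J_1$.

The left derivative of the limiting loss at zero is negative. Its right derivative is $\{P(J_0-J_1\ge1)-P(J_1-J_0\ge2)\}/4$, which is positive when $q_0(1-q_1)>(1-q_0)q_1^2$. In that case, the minimizer of $L_n$ is exactly zero for all large $n$, almost surely.

If the control median equals one period, this occurs for

$$1\le\rho<\frac{\log2}{\log\{(1+\sqrt5)/2\}}\approx1.44.$$

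Thus a 40% increase in survival time is estimated as no effect. With the first visit uniform on $(0,h)$, Theorem 5 shows that the same estimator is root-$n$ consistent for every $\rho$.

## 4 Applications

**(a) Published simulation designs.** Choi et al. (2025) and Seon et al. (2026) generate visits with uniform gaps up to a fixed time. Neither schedule is valid, by Theorem 4(b). In the former, most events occur after many gaps, when a renewal process is close to stationarity. In the latter, the gaps are at most 0.01, so the data are nearly exact or right-censored. This plausibly explains why the bias was not noticed.

**(b) Metastatic colorectal cancer data.** In the trial analyzed by Seon et al. (2026), 5.8% of the event times are exact. About 89% of the pairs are therefore of the type that contributes to (4), and the eight-week schedule is not valid. We have not reanalyzed these data. The exact times there are deaths, so (A2) is itself doubtful, and correction (I) should not be applied automatically.

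## 5 Conclusions

In this paper, we showed that the validity of interval-censored Gehan regression is decided by commutation of next-visit kernels. Commutation generically fails when the expected number of visits is finite. Among orderly schedules, it holds exactly under stationarity in a power of time. An investigator who controls the schedule can randomize the first visit and use correction (II). One who has a noninformative sample of exact times can use correction (I).

Three questions remain open. We do not classify the valid schedules that are not orderly, beyond determining their mean function. We do not know whether setting (II) admits a convex correction under finite follow-up. We also do not treat dropout times that are unknown for subjects whose event is observed.

## Supplementary materials

### S1. Proof of Theorem 1

By (3),

$$a^TS(\beta_0)=E\big[(z_1-z_2)I\{N_2(N_1(\varepsilon_1))\le\varepsilon_2\}\big].$$

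In the term containing $z_2$, exchange $(x_1,\Delta_1,G_1)$ with $(x_2,\Delta_2,G_2)$ and leave the errors in place. By (A2), this preserves the joint law. Hence

$$a^TS(\beta_0)=E\Big(z_1\big[I\{N_2(N_1(\varepsilon_1))\le\varepsilon_2\}-I\{N_1(N_2(\varepsilon_1))\le\varepsilon_2\}\big]\Big).$$

If either subject is exact, its map is the identity and the bracket vanishes. Conditioning on $\Delta_1=\Delta_2=0$ gives (4).

Let $D(s,t)$ be the integrand of (4). It is bounded and vanishes for $s>t$. Suppose that (4) is zero for a set of normal laws of positive Lebesgue measure. The real-analytic function

$$(\theta_1,\theta_2)\mapsto\iint_{s<t}D(s,t)\,e^{\theta_1(s+t)-\theta_2(s^2+t^2)}\,ds\,dt,\qquad\theta_2>0,$$

then vanishes identically. The map $(s,t)\mapsto(s+t,s^2+t^2)$ is one-to-one on $\{s<t\}$. By uniqueness of Laplace transforms, $D=0$ almost everywhere.

Each term of $D(s,t)$ is the probability that two independent locally finite sets have points, in a given weak order, in $[s,t]$. Such a probability is continuous along $s_k\uparrow s$, $t_k\downarrow t$. Thus $D\equiv0$, and the kernels commute.

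Finally, suppose that they do not commute, and take $F_1$ for which (4) is nonzero. The right side of (4) is continuous in total variation. Along $(1-\theta)F+\theta F_1$, it is a nonzero polynomial in $\theta$. The set on which it is nonzero is therefore open and dense. ∎

### S2. Proof of Theorem 2

Suppose that the intensities $\Lambda$ and $\Lambda'$ are not proportional.

*Step 1: choice of an interval.* On some compact interval, both measures have positive mass and their normalized distribution functions $H,H'$ differ. Exchanging roles if necessary, take a component $(s,t)$ of the open set $\{H<H'\}$.

The functions agree at $s$ and at $t$. Their common increment is positive, since $H'(y)-H'(s)>H(y)-H(s)\ge0$ inside the component. Renormalize both on $[s,t]$, keeping the notation. Now $H<H'$ on $(s,t)$, and both functions run continuously from 0 to 1. Wherever $H>0$ in $(s,t)$, we have $H(1-H')<H(1-H)\le1/4$. By compactness,

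$$\theta:=\max_{[s,t]}H(1-H')<\tfrac14. \tag{6}$$

Put $\ell=\Lambda[s,t]$ and $\ell'=\Lambda'[s,t]$.

*Step 2: chains.* Let $w$ be a word with $k$ letters $R$ and $k$ letters $R'$. Take independent sets $R_1,\ldots,R_{2k}$ with the corresponding laws. Let $Z_w$ count the chains

$$s\le y_1\le\cdots\le y_{2k}\le t,\qquad y_l\in R_l.$$

A chain exists exactly when the greedy choice succeeds, that is, when $N_{2k}\circ\cdots\circ N_1(s)\le t$. The probability of this event is given by the product of the kernels in the order $w$. Since they commute, $P(Z_w>0)$ has the same value $q_k$ for all $\binom{2k}k$ words.

*Step 3: upper bound.* Choose the word with all letters $R$ first. By independence and the absence of atoms,

$$q_k\le EZ_w=\frac{(\ell\ell')^k}{(k!)^2}\int kH^{k-1}(1-H')^k\,dH\le\frac{(\ell\ell')^k}{(k!)^2}\,k\theta^{k-1}. \tag{7}$$

*Step 4: lower bound.* Divide $[s,t]$ into $J$ equal cells, and keep only the first point of each set in each cell. The thinned intensities are atomless. Their masses $\ell_J,\ell_J'$ tend to $\ell,\ell'$ as $J\to\infty$, by local finiteness and dominated convergence.

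Let $\tilde Z_w$ count the chains in the thinned sets. Such a chain is determined by the number of its points in each cell. Hence

$$\tilde Z_w\le(2k+1)^J\,I(Z_w>0).$$

Now draw $k$ labelled points from each normalized thinned intensity, all independently. The quantity $E\tilde Z_w/(\ell_J\ell'_J)^k$ is the probability of one specified ordering of these points with pattern $w$. Each pattern arises from $(k!)^2$ equally likely orderings, and ties have probability zero. Therefore

$$\frac{(\ell_J\ell_J')^k}{(k!)^2}=\sum_wE\tilde Z_w\le4^k(2k+1)^Jq_k. \tag{8}$$

Combine (7) and (8), take $k$th roots, and let $k\to\infty$. This gives $\ell_J\ell_J'\le4\theta\,\ell\ell'$. Letting $J\to\infty$ contradicts (6). ∎

### S3. Proof of Theorem 3

Take $a=\beta_0$ and put $\eta=x^T\beta_0$. The measures $\Lambda_a$ and $\Lambda_0$ are atomless, and both have total mass $E_0\#G$. If $K_a$ and $K_0$ commuted, Theorem 2 would give $\Lambda_a=\Lambda_0$.

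Let $g$ be bounded and strictly increasing. Then $\psi(y)=E_0\sum_{t\in G}g(\log t-y)$ is strictly decreasing. Since $G$ is independent of the nonconstant variable $\eta$,

$$\int g\,d\Lambda_a-\int g\,d\Lambda_0=\frac{\operatorname{Cov}_0\{\eta,\psi(\eta)\}}{E_0z}<0.$$

So the kernels do not commute, and Theorem 1 gives $\beta_0^TS(\beta_0)\ne0$ for generic $F$.

Fix such an $F$. By (A2) and (A3), $P\{v_1(\beta_0)=u_2(\beta_0)\}=0$. For $\|\beta-\beta_0\|\le2\epsilon$, every subgradient of $L_n$ at $\beta$ differs from $S_n(\beta_0)$ in norm by at most

$$\frac1{n^2}\sum_{i,j}\|x_i-x_j\|\,I\big\{|u_j(\beta_0)-v_i(\beta_0)|\le2\epsilon\|x_i-x_j\|\big\}.$$

By the law of large numbers for U-statistics, this converges to a limit that tends to zero with $\epsilon$. Also, $S_n(\beta_0)\to S(\beta_0)$. On $\|\beta-\beta_0\|\le\epsilon$, smoothing adds only a term of order $P_Z(\|\Sigma^{1/2}Z\|>\epsilon)=o_p(1)$.

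Hence, for small $\epsilon$ and with probability tending to one,

$$\inf_{\|\beta-\beta_0\|\le\epsilon}|\beta^T\tilde S_n(\beta)|\ge\tfrac12|\beta_0^TS(\beta_0)|.$$

This excludes every Gehan-type estimator from the ball. ∎

### S4. Proof of Theorem 4

*(a)* Use the clock $y=t^\gamma$. In this clock, $\gamma$-stationarity says that the waiting time from $y$ to the next visit has a law that does not depend on $y$. Passing to residuals multiplies the clock by $e^{-\gamma x^T\beta_0}$, which preserves this property.

Given their covariates, two subjects therefore have convolution kernels. Either order of composition adds the same two independent waiting times. The kernels commute, and so do their mixtures $K_a$ and $K_0$. Theorem 1 gives $S(\beta_0)=0$.

*(b)* Suppose that the schedule is valid. Let $K^b$ be the kernel of $\log G-b$. Take a balanced binary covariate, $\Delta\equiv0$, $\beta_0=b$ and $a=1$. Then $K_a$ and $K_0$ are distinct mixtures of $K^0$ and $K^b$. Their commutator is a nonzero multiple of $K^0K^b-K^bK^0$. By Theorem 1, $K^0$ commutes with every $K^b$.

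*There are no atoms.* Put $R=\log G$, and suppose that $P(y\in R)>0$. Choose $t>y$ with $P(R\cap[y,t]=\{y\})>0$. Since atoms are countable, there is a $b\in(y-t,0)$ such that an independent copy $R'$ of $R-b$ shares no atom with $R$.

Almost surely $y\notin R'$, so $P\{N(N'(s))\le t\}$ is right-continuous at $s=y$. However, for all $s\in(y,t]$,

$$P\{N'(N(y))\le t\}-P\{N'(N(s))\le t\}\ge P(R\cap[y,t]=\{y\})\,P(y-b\in R')>0.$$

This contradicts commutation.

*The mean function is a power.* Theorem 2 now gives $M(\rho t)=c(\rho)M(t)$ for all $\rho,t>0$. Thus $M(t)/M(1)$ is multiplicative and monotone. Since $M(0+)=0$, we obtain $M(t)=ct^\gamma$ with $\gamma>0$.

*Orderliness gives stationarity.* Replace $G$ by $\{t^\gamma:t\in G\}$. This preserves orderliness and commutation with all dilations, and makes $M(t)=ct$. Work on this time scale. Let $N(s)$ be the first visit at or after $s$, and let $N^-(t)$ be the last visit at or before $t$, or zero if there is none.

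Let $G'$ be an independent copy of $\rho G$. For $0<s<t$, commutation says

$$P\{G'\cap[N(s),t]\ne\emptyset\}=P\{G'\cap[s,N^-(t)]\ne\emptyset\}, \tag{9}$$

where reversed intervals are empty. As $\rho\to\infty$, orderliness gives, uniformly over intervals $B\subset(0,t]$,

$$0\le c|B|/\rho-P(G'\cap B\ne\emptyset)\le E\{\#(G\cap(0,t/\rho])-1\}_+=o(1/\rho).$$

Multiplying (9) by $\rho/c$ and taking the limit yields $E\{t-N(s)\}_+=E\{N^-(t)-s\}_+$. In terms of the continuous function $\pi(s,t)=P(G\cap[s,t]\ne\emptyset)$, this reads

$$\int_s^t\pi(s,y)\,dy=\int_s^t\pi(y,t)\,dy.$$

Put $Q(s,t)=\iint_{s<y<y'<t}\pi(y,y')\,dy\,dy'$. The last identity says that $(\partial_s+\partial_t)Q=0$. Thus $Q$ depends only on $t-s$, and so does $\pi=-\partial_s\partial_tQ$. This is $\gamma$-stationarity on the original scale. The converse follows from (a).

*(c)* The elementary renewal theorem gives $M(t)/t\to1/EW$. If the schedule is valid, (b) forces $M(t)=t/EW$. Let $W_0$ be the first visit time. Taking Laplace transforms,

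$$\frac{Ee^{-\theta W_0}}{1-Ee^{-\theta W}}=\frac1{\theta\,EW},$$

so $W_0$ has density $P(W>t)/EW$. Conversely, with this initial law, the waiting time to the next renewal has the same distribution at every time (Feller, 1971, Chapter XI). Part (a) then applies with $\gamma=1$. ∎

### S5. Proof of Theorem 5

*Step 1: a symmetric representation.* Let $N_i$ now be the next-visit map of $\log G_i-x_i^T\beta$, or the identity for an exact subject. In setting (I), put

$$w_\beta(s,t)=P\{\Delta_1+\Delta_2\ge1,\ N_2(N_1(s))\le t\mid x_1,x_2\}.$$

In setting (II), let $c_{12}=\min_{i=1,2}(\log C_i-x_i^T\beta)$, and put

$$w_\beta(s,t)=P\{N_2(N_1(s))\le\min(t,c_{12})\mid x_1,x_2\}.$$

Write $d_i=x_i^T(\beta-\beta_0)$. In both settings, the probability of $1\prec_\beta2$ given the covariates and errors is $w_\beta(\varepsilon_1-d_1,\varepsilon_2-d_2)$. The function $w_\beta$ has three properties.

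1. It is symmetric in $(x_1,x_2)$. In (I), one of the maps is the identity. In (II), the argument of S4(a) applies conditionally on $(x_i,\Delta_i,C_i)$, $i=1,2$, and $c_{12}$ is symmetric.
2. It is nonincreasing in $s$, nondecreasing in $t$, and zero for $t<s$.
3. It is positive on a set of positive measure. In (I), two exact subjects occur with positive probability. In (II), the probability of a visit in a window is a subadditive function of its length on the stationary clock, and is not identically zero. Arbitrarily short waiting times thus have positive probability.

Property 1 gives

$$S^*(\beta)=\tfrac12E\big[(x_1-x_2)\{w_\beta(\varepsilon_1-d_1,\varepsilon_2-d_2)-w_\beta(\varepsilon_1-d_2,\varepsilon_2-d_1)\}\big]. \tag{10}$$

In particular, $S^*(\beta_0)=0$. If $d_1>d_2$, the difference in braces is nonnegative by property 2. Its conditional mean is positive by properties 2 and 3, since $f>0$. The signs reverse if $d_1<d_2$. As $P(d_1\ne d_2)>0$ for $\beta\ne\beta_0$, we obtain $(\beta-\beta_0)^TS^*(\beta)>0$.

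*Step 2: differentiability.* At any fixed $\beta$, the indicator $I(1\prec_\beta2)$ is almost surely locally constant. It can change only when an event time or a visit coincides with another relevant residual time. Event times are continuously distributed. In (I), visits of different subjects are never compared. In (II), stationarity and local finiteness imply that each fixed time is a visit with probability zero.

Consequently, $S^*$ is continuous and the kernels in (5) are $L^2$-continuous in $\beta$. The same argument gives $w_\beta\to w_{\beta_0}$ almost everywhere as $\beta\to\beta_0$.

Write (10) as an integral of $w_\beta(s,t)$ against

$$f(s+d_1)f(t+d_2)-f(s+d_2)f(t+d_1).$$

In $L^1(ds\,dt)$, and uniformly over the bounded covariates, this function equals

$$(d_1-d_2)\{f'(s)f(t)-f(s)f'(t)\}+o(\|\beta-\beta_0\|).$$

Dominated convergence gives

$$A=\tfrac12E\big[(x_1-x_2)^{\otimes2}\,\omega\big],\qquad \omega=\iint w_{\beta_0}(s,t)\{f'(s)f(t)-f(s)f'(t)\}\,ds\,dt.$$

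Integrate the first term by parts in $s$ and the second in $t$. Property 2 makes both terms nonnegative. Properties 2 and 3, with $f>0$, make the second positive. Hence $A$ is positive definite, proving (a).

*Step 3: limit distribution.* For each pair, $i\prec_\beta j$ says that $(x_i-x_j)^T\beta$ lies in a set determined by the data. This set is empty or a half-line in (I), when $C\equiv\infty$, and when $j$ is exact. Otherwise it is the union of the intervals $[\log(V_i/t),\log(C_i/t)]$ over the boundedly many event-free visits $t$ of subject $j$. Each coordinate of the kernel therefore ranges over a bounded VC-subgraph class.

For such a class, the U-process obeys a uniform law of large numbers, its linear Hoeffding term is Donsker, and its degenerate term is uniformly $O_p(1/n)$ (Nolan and Pollard, 1987; Sherman, 1994). Uniform convergence, continuity of $S^*$ and (a) give consistency. With $L^2$-continuity, we also obtain, for every $\epsilon_n\to0$,

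$$\sup_{\|\beta-\beta_0\|\le\epsilon_n}\|S_n^*(\beta)-S^*(\beta)-S_n^*(\beta_0)\|=o_p(n^{-1/2}). \tag{11}$$

The central limit theorem for U-statistics gives $n^{1/2}S_n^*(\beta_0)\to_dN(0,\Gamma)$. These facts, with $A$ nonsingular and $\beta_0$ interior, are the hypotheses of Theorem 3.3 of Pakes and Pollard (1989). Its conclusion is the limit law in (b).

In the convex cases, the loss is $L_n$ restricted to the retained pairs. Integrating (11) shows that $n$ times its increment from $\beta_0$ to $\beta_0+n^{-1/2}h$ equals

$$n^{1/2}h^TS_n^*(\beta_0)+\tfrac12h^TAh+o_p(1),$$

uniformly for bounded $h$. By convexity, its minimizers satisfy $n^{1/2}(\hat\beta-\beta_0)=-A^{-1}n^{1/2}S_n^*(\beta_0)+o_p(1)$. ∎
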